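\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exm}{Example}[section]

\newcommand{\SOL}{\mathrm{SOL}}

\title{A Short Proof of Weak Convergence of an Inertial Projection Method for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the weak convergence theorem of Shehu and Iyiola for an inertial projection method with a monotone, non-Lipschitz cost function. One inequality for a sum of nonnegative terms replaces the usual four-stage analysis of the inertial step. The inertial parameters need not be nondecreasing. We also show that their upper bound $1/3$ can be attained and cannot be raised.
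\end{abstract}

\section{Introduction}\label{Sec:Intro}

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set and $F:C\to H$ a continuous mapping. The variational inequality VI$(F,C)$ asks for a point $x\in C$ with
\begin{equation}\label{vi}
\langle F(x),y-x\rangle\ge0\qquad\forall y\in C.
\end{equation}
We write $\SOL$ for the set of such points.

For monotone $F$, Iusem and Svaiter \cite{IS} and Solodov and Svaiter \cite{SS} solve \eqref{vi} without a Lipschitz constant. They use a line search to separate the current point from $\SOL$ by a hyperplane, and then they project. Shehu and Iyiola \cite{SI} apply such a step at the extrapolated point
\[
w_n=x_n+\alpha_n(x_n-x_{n-1}).
\]
Their main result \cite[Thm.~4.4]{SI} states that $\{x_n\}$ converges weakly to a solution if $C$ is affine, $F$ is monotone and uniformly continuous on bounded sets, $\SOL\neq\emptyset$ and $0\le\alpha_n\le\alpha_{n+1}\le\alpha<\frac13$.

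Their proof follows the analysis of the inertial proximal method by Alvarez and Attouch \cite{AA}. For $p\in\SOL$ it uses
\[
\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2 ,
\]
whose sign is not evident. This route has four stages. One shows that $\Gamma_n$ is nonincreasing, bounds $\{x_n\}$ by iterating a recursion, and returns to $\Gamma_n$ to obtain $\sum_n\|x_n-x_{n-1}\|^2<\infty$. Then a separate lemma on real sequences \cite[Lem.~2.3]{SI} is needed for the convergence of $\|x_n-p\|$. The same stages occur in the work of Shehu, Iyiola, Li and Dong \cite{SILD} on this algorithm, and in the separator-projection framework of Alves, Geremia and Marcavillaca \cite[Thms.~2.2 and 2.3]{AGM}. For Krasnoselskii--Mann iterations, Maul\'en, Fierro and Peypouquet \cite[Thm.~4]{MFP} replace the second stage by a proof by contradiction that their version of $\Gamma_n$ is nonnegative. They keep the other three.

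Our aim is to replace all four stages by one. With $[t]_+:=\max\{t,0\}$, put
\[
b_n=\big[\langle x_n-x_{n-1},x_n-p\rangle\big]_++\tfrac12\|x_n-x_{n-1}\|^2 .
\]
A two-line computation gives
\begin{equation}\label{key}
\|x_{n+1}-p\|^2+b_{n+1}\le\|x_n-p\|^2+3\alpha\,b_n .
\end{equation}
Since $b_n\ge0$ and $3\alpha<1$, it follows at once that $b_n\to0$ and that $\|x_n-p\|$ converges. Positive parts already appear in the last stage of \cite{AA}, where they are applied to the increments of $\|x_n-p\|^2$. Our contribution is the choice of $b_n$, which puts a positive part into the Lyapunov function itself. We know of no earlier use of \eqref{key}.

The analysis of the line search also becomes shorter. On an affine set, \eqref{vi} is a monotone equation, and the method is an inertial form of the hyperplane projection scheme for such equations (cf.\ \cite{SSeq}). The classical argument based on the last rejected step-size \cite{IS,SS} then reduces to one estimate valid for all $n$. It needs neither the error bound \cite[Lem.~2.5]{SI} nor a distinction of cases according to $\liminf$ of the step-sizes. We finish, as usual, with the arguments of Minty \cite{Minty} and Opial \cite{Opial}.

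Section~\ref{Sec:Prelims} proves the standard facts that we use. Section~\ref{Sec:Method} states the method, and Section~\ref{Sec:Convergence} proves the theorem. The examples in Section~\ref{Sec:Examples} show the limits of the theorem and play no part in its proof. Section~\ref{Sec:Final} concludes.

\section{Preliminaries}\label{Sec:Prelims}

\begin{dfn}
A mapping $G:X\to H$, where $X\subseteq H$, is {\em monotone} if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in X$.
\end{dfn}

\noindent The metric projection $P_K$ onto a nonempty closed convex set $K\subseteq H$ satisfies
\begin{equation}\label{proj}
\langle P_Kw-w,\,P_Kw-p\rangle\le0\qquad\forall w\in H,\ p\in K.
\end{equation}
The next two lemmas are classical. We include their proofs for completeness.

\begin{lem}\label{basic}
Let $C\subseteq H$ be a nonempty closed affine set with direction space $V:=C-C$. Let $G:C\to V$ be monotone and uniformly continuous on bounded sets.
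\begin{itemize}
\item[{\rm(a)}] $G$ is bounded on bounded sets.
\item[{\rm(b)}] {\rm(Minty)} If $u_k\in C$, $u_k\rightharpoonup p$ and $G(u_k)\to0$, then $p\in C$ and $G(p)=0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $B$ be the closed ball in $C$ with centre $c\in C$ and radius $R$. Choose $N\in\mathbb N$ such that $\|G(u)-G(v)\|\le1$ whenever $u,v\in B$ and $\|u-v\|\le R/N$. For $x\in B$, cutting $[c,x]$ into $N$ equal parts gives $\|G(x)\|\le\|G(c)\|+N$.

(b) The set $C$ is weakly closed, so $p\in C$. For $t>0$ and $u:=p-tG(p)\in C$,
\[
0\le\lim_{k\to\infty}\langle G(u)-G(u_k),u-u_k\rangle=-t\langle G(u),G(p)\rangle .
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\|G(p)\|^2\le0$.
\end{proof}

\begin{lem}[Opial]\label{opial}
Let $\emptyset\ne S\subseteq H$. If $\|x_n-p\|$ converges for each $p\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ has a weak limit in $S$.
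\end{lem}

\begin{proof}
The sequence is bounded, so it suffices to show that any two such cluster points $p,q$ coincide. Since $\|x_n-q\|^2-\|x_n-p\|^2$ converges, so does $\langle x_n,p-q\rangle$. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$.
\end{proof}

\section{The Method}\label{Sec:Method}

The first assumption below is that of \cite{SI}. The second is weaker than its counterpart there, because $\{\alpha_n\}$ need not be nondecreasing.

\begin{asm}\label{Ass:VI}
\leavevmode
\begin{itemize}
\item[(a)] $C\subseteq H$ is nonempty, closed and affine.
\item[(b)] $F:C\to H$ is monotone, and uniformly continuous on bounded sets.
\item[(c)] $\SOL\ne\emptyset$.
\end{itemize}
\end{asm}

\begin{asm}\label{Ass:Par}
There is $\alpha<\frac13$ such that $0\le\alpha_n\le\alpha$ for all $n$.
\end{asm}

\noindent The method uses the residual $r(x):=x-P_C(x-F(x))$. Let $V:=C-C$. For $x\in C$ and $u\in H$ we have $P_C(x-u)=x-P_Vu$. Hence $r=P_V\circ F$, and
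\begin{equation}\label{Fr}
\langle F(x),v\rangle=\langle r(x),v\rangle\qquad\forall x\in C,\ v\in V.
\end{equation}
Thus $r:C\to V$ is monotone and uniformly continuous on bounded sets, so Lemma~\ref{basic} applies to it. Moreover, $\SOL=\{x\in C:r(x)=0\}$.

\begin{algorithm}[H]
\caption{Inertial projection method of Shehu and Iyiola}\label{Alg}
\begin{algorithmic}[1]
\State Fix $\sigma,\gamma\in(0,1)$ and $x_0,x_1\in C$. Put $n:=1$.
\State Put $w_n:=x_n+\alpha_n(x_n-x_{n-1})$ and $r_n:=r(w_n)$. Stop if $r_n=0$.
\State Put $y_n:=w_n-\eta_nr_n$, where $\eta_n$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}\label{test}
\langle F(w_n-tr_n),r_n\rangle\ge\frac\sigma2\|r_n\|^2 .
\end{equation}
\State Put $x_{n+1}:=P_{C_n}(w_n)$, where $C_n:=\{x\in C:\langle F(y_n),x-y_n\rangle\le0\}$.
\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\noindent If the algorithm stops, then $w_n\in\SOL$. As in \cite{SI}, we study the runs that do not stop.

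\begin{rem}\label{reading}
In \cite{SI} the starting points are written as $x_0=x_1\in H$, and $C_n$ is written as a half-space, without the condition $x\in C$. Every infinite run of that formulation is a run of Algorithm~\ref{Alg}. Indeed, $F(w_n)$ is defined only if $w_n\in C$. Then $x_0=x_1=w_1\in C$, and $x_n=(w_n+\alpha_nx_{n-1})/(1+\alpha_n)\in C$ by induction. So the projection of $w_n$ onto the half-space lies in $C$, and therefore equals $P_{C_n}(w_n)$. If one instead extends $F$ to $H$ and lets the iterates leave $C$, the convergence statement is false; see Example~\ref{outside}. \hfill$\Diamond$
\end{rem}

\begin{lem}\label{well}
Under Assumption~\ref{Ass:VI}, Algorithm~\ref{Alg} is well defined and $\SOL\subseteq C_n$. If $t>0$ violates \eqref{test}, then
\begin{equation}\label{reject}
\|r_n\|\le2\|r(w_n)-r(w_n-tr_n)\| .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $x_{n-1},x_n\in C$ and $r_n\neq0$. The points $w_n$ and $w_n-tr_n$ lie in the affine set $C$. If $t$ violates \eqref{test}, then \eqref{Fr} gives $\frac12\|r_n\|^2\le\langle r_n-r(w_n-tr_n),r_n\rangle$, which implies \eqref{reject}. By continuity, \eqref{reject} is false for small $t$, so $\eta_n$ exists. For $p\in\SOL$, monotonicity gives $\langle F(y_n),y_n-p\rangle\ge\langle F(p),y_n-p\rangle\ge0$. Thus the closed convex set $C_n$ contains $\SOL\neq\emptyset$, and $x_{n+1}\in C$ is defined.
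\end{proof}

\section{Convergence Analysis}\label{Sec:Convergence}

In the next two lemmas, Assumptions~\ref{Ass:VI} and \ref{Ass:Par} hold and $\{x_n\}$ is an infinite sequence generated by Algorithm~\ref{Alg}.

\begin{lem}\label{inertia}
We have $x_n-x_{n-1}\to0$, and $\|x_n-p\|$ converges for every $p\in\SOL$.
\end{lem}

\begin{proof}
Fix $p\in\SOL$ and put
\[
d_n:=x_n-x_{n-1},\qquad a_n:=\langle d_n,x_n-p\rangle,\qquad b_n:=[a_n]_++\tfrac12\|d_n\|^2 .
\]
Since $p\in C_n$, \eqref{proj} gives $\langle d_{n+1}-\alpha_nd_n,x_{n+1}-p\rangle\le0$. Hence
\begin{equation}\label{one}
[a_{n+1}]_+\le\alpha_n\big[a_n+\langle d_n,d_{n+1}\rangle\big]_+\le\alpha\big(b_n+\tfrac12\|d_{n+1}\|^2\big).
\end{equation}
Add $b_{n+1}$ to the identity $\|x_{n+1}-p\|^2-\|x_n-p\|^2=2a_{n+1}-\|d_{n+1}\|^2$. By \eqref{one} and $3\alpha\le1$,
\begin{equation}\label{two}
\|x_{n+1}-p\|^2-\|x_n-p\|^2+b_{n+1}\le3[a_{n+1}]_+-\tfrac12\|d_{n+1}\|^2\le3\alpha b_n .
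\end{equation}
So the nonnegative numbers $E_n:=\|x_n-p\|^2+b_n$ satisfy $E_{n+1}\le E_n-(1-3\alpha)b_n$. Therefore $E_n$ converges and $b_n\to0$, which proves both claims.
\end{proof}

\begin{lem}\label{residual}
We have $r(w_n)\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{inertia}, $\{w_n\}$ is bounded and $w_n-x_{n+1}\to0$. By Lemma~\ref{basic}(a), the sequences $\{r_n\}$, $\{y_n\}$ and $\{r(y_n)\}$ are bounded in turn. From \eqref{test}, $x_{n+1}\in C_n$ and \eqref{Fr},
\[
\frac\sigma2\,\eta_n\|r_n\|^2\le\langle r(y_n),w_n-y_n\rangle\le\langle r(y_n),w_n-x_{n+1}\rangle\to0 .
\]
As $\eta_n\le1$, this gives $\eta_nr_n\to0$. For each $n$, either $\eta_n=1$ or \eqref{reject} holds with $t=\eta_n/\gamma$. Thus
\[
\|r_n\|\le\|\eta_nr_n\|+2\big\|r(w_n)-r(w_n-\gamma^{-1}\eta_nr_n)\big\| ,
\]
and the right-hand side tends to $0$ by uniform continuity on bounded sets.
\end{proof}

\begin{thm}\label{main}
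Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par}, Algorithm~\ref{Alg} either stops at a solution or generates a sequence $\{x_n\}$ that converges weakly to a point of $\SOL$.
\end{thm}

\begin{proof}
Suppose that it does not stop. If $x_{n_k}\rightharpoonup p$, then $w_{n_k}\rightharpoonup p$ by Lemma~\ref{inertia}, so $p\in\SOL$ by Lemmas~\ref{residual} and \ref{basic}(b). Now Lemmas~\ref{inertia} and \ref{opial} give the conclusion.
\end{proof}

\noindent This completes the proof of \cite[Thm.~4.4]{SI}. The remaining material is supplementary.

\begin{rem}
The hypotheses $x_0=x_1$ and $\alpha_n\le\alpha_{n+1}$ of \cite{SI} were not used. For inertial proximal methods, general parameter sequences were treated earlier, by a different analysis, by Attouch and Cabot \cite{AC}. \hfill$\Diamond$
\end{rem}

\begin{rem}\label{endpoint}
Theorem~\ref{main} also holds for $\alpha=\frac13$. Only the end of the proof of Lemma~\ref{inertia} changes. The first inequality in \eqref{one} gives $3[a_{n+1}]_+\le[a_n]_++\frac14\|d_n+d_{n+1}\|^2$. By the first inequality in \eqref{two} and the parallelogram law,
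\[
E_{n+1}\le E_n-\tfrac14\|d_{n+1}-d_n\|^2 .
\]
So $E_n$ converges, $\{x_n\}$ has finite diameter $D$, and $d_{n+1}-d_n\to0$. For each fixed $k\ge1$ we get $x_{n+k}-x_n-kd_n\to0$, whence $\limsup_n\|d_n\|\le D/k$. Thus $d_n\to0$, so $b_n\to0$ and $\|x_n-p\|$ converges. \hfill$\Diamond$
\end{rem}

\section{Examples}\label{Sec:Examples}

Extending the range of $\alpha_n$ beyond $\frac13$ is proposed as future work in \cite[Sec.~6]{SI}. Our first example shows that this requires a change in the method or further hypotheses. The technique is standard. See \cite{IH} for the spectral analysis of inertial iterations, and \cite{PL} for the failure of inertia on spiralling trajectories.

\begin{exm}\label{sharp}
Let $\alpha_n\equiv\alpha\in(\frac13,1)$, let $C=H=\mathbb C\cong\mathbb R^2$, and let $F(x)=i\lambda x$ with $\lambda>0$. Assumption~\ref{Ass:VI} holds, with $\SOL=\{0\}$. If $w_n\ne0$, then $t=1$ passes \eqref{test}, $y_n=(1-i\lambda)w_n$, and $x_{n+1}$ is the projection of $w_n$ onto the line $\mathbb Ry_n$. Therefore
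\[
(1+i\lambda)x_{n+1}=w_n=(1+\alpha)x_n-\alpha x_{n-1}.
\]
The number $\zeta=1/u$ is a characteristic root of this recursion exactly when $(u-1)(1-\alpha u)=i\lambda$. For $\varepsilon>0$, this equation holds with
\[
\tau:=\sqrt{\varepsilon^2+\varepsilon(1-\alpha)/\alpha},\qquad u:=1-\varepsilon+i\tau,\qquad\lambda:=\tau(1-\alpha+2\alpha\varepsilon).
\]
Here $|u|^2=1-\varepsilon(3-\alpha^{-1}-2\varepsilon)<1$ for small $\varepsilon$. As $\varepsilon\downarrow0$, we have $\zeta\to1$, and the other root $\zeta'$ tends to $\alpha$. For $x_0=x_1=1$ the solution of the recursion is
\[
x_n=(1-\beta)\zeta^n+\beta(\zeta')^n,\qquad\beta:=\frac{\zeta-1}{\zeta-\zeta'} .
\]
Take $\varepsilon$ so small that $|\zeta'|<1<|\zeta|$ and $|\beta|<\frac12$. Then $|x_n|\ge\frac12|\zeta|^n-|\beta|>0$ for all $n$. So the algorithm never stops, and $|x_n|\to\infty$.
\end{exm}

\noindent The second example justifies the last sentence of Remark~\ref{reading}.

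\begin{exm}\label{outside}
Let $F$ be defined on all of $H$, and replace $C_n$ by the full half-space $\{x\in H:\langle F(y_n),x-y_n\rangle\le0\}$. In both cases below, $F$ is monotone and Lipschitz continuous, $\SOL=\{0\}$, and $r(x)=x$ on $H$.

(a) Starting in $C$ does not ensure convergence to a solution. Take $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $F(s,t)=(s,1)$ and $x_0=x_1=(1,0)$. Each completed step subtracts a positive multiple of $F(y_n)$ from $w_n$. By induction, the second coordinate of $x_n$ is negative and decreasing for $n\ge2$. So either some line search does not terminate, or the iterates stay away from $C$.

(b) Nor does the termination of all line searches ensure it. Take $H=\mathbb R$, $C=\{0\}$, $F(x)=x-3$, $\sigma=\frac12$, $\alpha_n\equiv\frac1{14}$ and $x_0=x_1=5$. If $w_n>4$, then \eqref{test} requires $y_n-4\ge\frac14(w_n-4)$, so the line search terminates and $x_{n+1}=y_n$. Put $e_n:=x_n-4$. If $e_n\ge\frac18e_{n-1}>0$, then $w_n-4\ge\frac12e_n$, and hence $e_{n+1}\ge\frac18e_n$. By induction, the run is infinite and $x_n>4$ for all $n$.
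\end{exm}

\section{Final Remarks}\label{Sec:Final}

Inequality \eqref{key} gives boundedness, vanishing steps and convergence of the distance to each solution in a single argument. Its proof uses only the bound on $\alpha_n$ and the inequality $\langle x_{n+1}-w_n,x_{n+1}-p\rangle\le0$. Lemma~\ref{inertia} therefore carries over unchanged to the inertial proximal method of \cite{AA}, and to inertial projections onto any closed convex sets that contain the solutions. For Algorithm~\ref{Alg}, Remark~\ref{endpoint} and Example~\ref{sharp} show that a constant inertial parameter in $[0,1)$ guarantees convergence under Assumption~\ref{Ass:VI} if and only if it is at most $\frac13$.

\end{document}
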